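# An Unbounded Hierarchy in the Number of Transmissions for One-sided Secrecy over Common-Output Two-way Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite two-way wiretap channels whose output is seen by both users and by the eavesdropper, with only the message of user 1 kept secret. Let $\mathcal C_b$ be the secrecy capacity region when the users make $b$ transmissions of any lengths and use feedback only between transmissions. Firstly, the possible sequences $\mathcal C_1,\mathcal C_2,\dots$ are characterized up to an arbitrarily small error. They obey three elementary conditions, and every sequence obeying these conditions is approximated, uniformly in $b$, by a finite channel. In particular, for each $b$ and $\varepsilon>0$ some channel has secrecy capacity at most $\varepsilon$ with $b$ transmissions and at least $1/\varepsilon$ with $b+1$. Secondly, explicit deterministic channels with $O(h)$-bit alphabets are given whose $b$-transmission secrecy capacity is $\Theta(h^{1-1/(3b)})$ for every fixed $b$. The upper bounds on the secret rate cover all codes and also hold with unlimited public discussion between transmissions. The channels are built from norm maps of finite fields and have large alphabets.

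**Index Terms:** two-way wiretap channel, one-sided secrecy, feedback, secrecy capacity region, multiple transmissions, norm graph

## I. Introduction

### A. Feedback and interaction in secure communication

In Wyner's wiretap channel [1], secrecy rests on the receiver having a better channel than the eavesdropper. Maurer [2] and Ahlswede and Csiszár [3] showed that public discussion can remove this requirement. Ahlswede and Cai [4] showed that output feedback can raise the secrecy capacity.

Later work asked how many rounds of interaction are useful. Liu, Cuff and Verdú [5] studied key generation with a limited number of rounds. Bafna, Ghazi, Golowich and Sudan [6], and then Golowich and Sudan [7], found sources for which more rounds greatly reduce the communication needed. These results concern a fixed source and a limited amount of discussion. If discussion is unlimited and the users know the eavesdropper's observation, one message is already optimal [2], [3].

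### B. Two-way wiretap channel

Tekin and Yener [9] added an eavesdropper to Shannon's two-way channel [8]. Feedback was then used to exchange keys in [10], [11]. He and Yener [12] proved that ignoring feedback can cause an unbounded loss on Gaussian channels.

Qi, Chen, Vinck and Tang [13] asked what feedback contributes over multiple transmissions under *one-sided secrecy*, where only one message is confidential. They gave inner and outer bounds and examined channels in which all three terminals see the same output. Their evidence for a gain is a comparison of two achievable regions. Hayashi and Chen [14] recently obtained strong-secrecy inner bounds. They also proved a separation between adaptive and non-adaptive codes, for binary channels with noiseless cross-links.

The separations in [12] and [14] compare feedback with no feedback. They leave open whether a few transmissions always obtain most of the benefit. Without secrecy this is true: each rate is at most the best one-way capacity in its direction, and time division attains half of both without feedback.

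### C. Contributions of This Paper and Organization

We show that under secrecy no fixed number of transmissions guarantees any fixed fraction of capacity, even on common-output channels. More precisely:

- Theorem 1 determines, up to an arbitrarily small error, all the ways in which the one-sided secrecy capacity region of such a channel can depend on the number of transmissions.
- Theorem 2 is an outer bound, for a class of channels that we call gated XOR channels, which depends on the number of transmissions.
- Theorem 3 finds the order of the $b$-transmission secrecy capacity for one explicit family of deterministic channels, for every fixed $b$.

The converse builds on several known ideas. Tracking the users' conditional mutual information, with an added genie, comes from the dependence balance method of Hekstra and Willems [15], which Gohari and Kramer [16] applied to secrecy. Charging a genie by its entropy is as in Renner and Wolf [17]. Removing dependence by revealing variables one at a time is in the spirit of correlation rounding [18]. We also use the counting argument of Kővári, Sós and Turán [19] and the norm graphs of Kollár, Rónyai and Szabó [20]. The new step is to combine these so that the secrecy produced in one transmission is bounded by the dependence left over from earlier ones.

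Section II gives the model, Section III the results, and Section IV some examples. Proofs are in the appendices.

## II. System Model

### A. Codes with $b$ transmissions

Logarithms are to base 2. A *common-output channel* is a memoryless channel $W(z|x_1,x_2)$ on finite alphabets. User $i$ sends $X_i$, and both users and the eavesdropper receive $Z$.

A *protocol with $b$ transmissions* and length $n$ consists of the following.

- Independent finite random variables $A$ and $B$, held by user 1 and user 2.
- A fixed partition of the $n$ channel uses into $b$ consecutive blocks, called transmissions, of lengths $n_1,\dots,n_b\ge0$.
- Encoders. The inputs of user 1 in transmission $r$ are functions of $A$ and the outputs of transmissions $1,\dots,r-1$. The same holds for user 2 with $B$.

A *code* is a protocol in which $A$ and $B$ each consist of a uniform message, $M_1$ or $M_2$, and local randomness. User 2 decodes $M_1$ from $(B,Z^n)$, and user 1 decodes $M_2$ from $(A,Z^n)$.

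**Definition 1.** A pair $(R_1,R_2)$ is *achievable with $b$ transmissions* if there are such codes, with $n\to\infty$, whose rates tend to $(R_1,R_2)$, whose error probabilities tend to zero, and for which
$$\tfrac1n I(M_1;Z^n)\to0. \tag{1}$$
The closure of the set of these pairs is $\mathcal C_b$. The *secrecy capacity* $C_b$ is the largest $R_1$ in $\mathcal C_b$. We write $\mathcal C_\infty$ and $C_\infty$ when the number of transmissions is unrestricted.

Thus $\mathcal C_1$ is the region without feedback. Distances between regions are Hausdorff distances in the maximum norm.

### B. Gated XOR channels

Let $\mathbb F$ be the field with $2^h$ elements. For a divisor $g$ of $h$, the norm onto the subfield with $2^g$ elements is
$$N_g(s)=s^{(2^h-1)/(2^g-1)}.$$
We write its value as $g$ bits, using a fixed basis of the subfield. Note that $N_h(s)=s$.

**Definition 2.** A *gated XOR channel* has a word length $\kappa\geq1$ and a finite set of *modes*. Each mode $a$ has:

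- a *gate* $g_a$, which is $0$ or a divisor of $h$;
- a *payload map* $\phi_a:\mathbb F\to\{0,1\}^{\ell_a}$, with $\ell_a\le h$;
- an *activity probability* $\pi_a$;
- an *open rate* $o_a\in[0,\kappa]$.

User 1 sends $(a,c,u)$, where $a$ is a mode and $c,u\in\mathbb F$. We call $c$ the *claim*. User 2 sends $(v,w)$, where $v\in\mathbb F$ and $w\in\{0,1\}^\kappa$. The channel draws independent coins $E\sim\mathrm{Bern}(\pi_a)$ and $E'\sim\mathrm{Bern}(o_a/\kappa)$. Its output consists of:

1. the values $a,c,E,E'$, together with $w$ if $E'=1$;
2. if $E=1$ (the use is *active*), one bit saying whether the use *passes*, which means that $g_a=0$ or $N_{g_a}(u+v)=c$;
3. if the use is active and passes, the payload $\phi_a(u+v)$.

A mode with $\ell_a=h$ is called *full*. The channel is deterministic if $\pi_a=1$ and $o_a=0$ for all $a$.

In words, the channel says more about the XOR $u+v$ only to users who can already name one of its norms.

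## III. Main Result

### A. One-sided secrecy through multiple transmissions

For a protocol of length $n$, put
$$F=\tfrac1n I(A;B|Z^n),\qquad G=\tfrac1n I(B;Z^n|A).$$
The first lemma is a standard multi-letter description.

**Lemma 1.** For every common-output channel and every $b\le\infty$, the region $\mathcal C_b$ is the closure of the union of the rectangles $[0,F]\times[0,G]$ over all protocols with $b$ transmissions. It is unchanged if (1) is strengthened to $I(M_1;Z^n)\to0$.

*Proof:* See Appendix A.

Call a sequence $(\mathcal D_b)_{b\ge1}$ of nonempty subsets of $\mathbb R_+^2$ *admissible* if it satisfies three conditions.

1. Each $\mathcal D_b$ is compact, convex and closed under decreasing coordinates, and $\mathcal D_b\subseteq\mathcal D_{b+1}$.
2. The largest value of $R_2$ in $\mathcal D_b$ does not depend on $b$.
3. If $(R_1,R_2)\in\mathcal D_b$, then $(R_1,R_1)\in\mathcal D_b$.

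**Theorem 1.**

(a) For every common-output channel, the sequence $(\mathcal C_b)_{b\ge1}$ is admissible.

(b) For every admissible sequence $(\mathcal D_b)_{b\geq1}$ and every $\varepsilon>0$, there is a gated XOR channel such that $\mathcal C_b$ is within distance $\varepsilon$ of $\mathcal D_b$ for all $b\ge1$.

*Proof:* See Appendix D.

The ideas behind part (b) are as follows.

- The users choose independent uniform $U,V\in\mathbb F$. Once $U+V$ is public, they share $h$ secret bits.
- Each transmission teaches them a much longer norm of $U+V$, which opens the next gate. These steps take a negligible fraction of the time.
- Behind the gate that can be opened in transmission $b$ lie full modes. Their activity probabilities and open rates are tuned to points of $\mathcal D_b$.
- A gate can be passed early, for instance with fixed inputs. The converse shows that such uses yield almost no secrecy. Norm graphs contain no large complete bipartite subgraph, so inputs that pass a gate while both are unpredictable must be strongly dependent. The earlier transmissions cannot have supplied enough dependence.

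**Corollary 1.** For every bounded sequence $0\le c_1\le c_2\le\cdots$ and every $\varepsilon>0$, some common-output channel has $|C_b-c_b|\le\varepsilon$ for all $b$. In particular, for every $b$ and $\varepsilon$ some channel has
$$C_b\le\varepsilon,\qquad C_{b+1}\ge1/\varepsilon .$$

*Proof:* Apply Theorem 1 to $\mathcal D_b=[0,c_b]\times[0,\sup_j c_j]$. For the last claim take $c_j=0$ for $j\le b$ and $c_j=\varepsilon+1/\varepsilon$ for $j>b$. ∎

### B. An outer bound for gated XOR channels

The next lemma says that when a gate is passed, one of the two inputs can be described at a cost proportional to the dependence which the description removes.

**Lemma 2.** Let $A,B$ be finite random variables with any joint law. Let $U\in\mathbb F$ be a function of $A$, and $V\in\mathbb F$ a function of $B$. Suppose that $N_g(U+V)$ is constant for some divisor $g$ of $h$, and let $d\ge h/g$. Then there is a function $Q$ of $(U,V)$, always equal to either $(1,U)$ or $(2,V)$, such that
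$$I(A;B|Q)\le I(A;B)+2, \tag{2}$$
$$H(Q)\le 2d\,[I(A;B)-I(A;B|Q)]+d(8+\log d). \tag{3}$$

*Proof:* See Appendix B.

**Theorem 2.** Consider a protocol on a gated XOR channel. Let $\nu_a$ be the expected fraction of uses in mode $a$, and let $\bar\pi\ge\max_a\pi_a$. Whatever the number of transmissions,
$$F\le\sum_a\nu_a\pi_a(\ell_a+1),\qquad G\le\sum_a\nu_a\big[\pi_a(\ell_a+1)+o_a\big]. \tag{4}$$
Suppose that there are $b$ transmissions. Choose any thresholds $1\le t_1\le\dots\le t_b\le h$. Put $\mu_0=0$ and
$$\mu_r=\max\{\ell_a:\ g_a<t_r,\ \ell_a<h\},$$
where an empty maximum is $0$. Then
$$F\le\sum_{a\text{ full},\ g_a<t_b}\nu_a\pi_ah+\Delta, \tag{5}$$
where
$$\Delta=\bar\pi\Big[\mu_b+3+\sum_{r=1}^b\frac h{t_r}\big(2\mu_{r-1}+14+\log h\big)\Big].$$

*Proof:* See Appendix C.

**Remark 1.** The bounds on $F$ remain valid if the users may exchange any finite amount of public messages between and after transmissions, with these messages included in $Z^n$. Hence Corollary 1 and Theorem 3 below also hold for the secret-key capacity with public discussion.

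### C. A deterministic channel

The hierarchy does not depend on channel noise. Let $D=2^k$ and $h=D^3$. Define a deterministic gated XOR channel $W_k$ as follows. Its gates are $0,D^2,2D^2,4D^2,\dots,h/2$. Put $\ell(0)=D^2$, and $\ell(g)=2g$ for $g>0$.

There is one mode for each triple $(g,m,i)$ in which $g$ is a gate, $m$ is a power of two with $\ell(g)\le m\le h$, and $1\le i\le m/\ell(g)$. This mode has gate $g$, and its payload is the $i$-th block of $\ell(g)$ bits of $N_m(u+v)$. With $\kappa=1$, all inputs and outputs have $O(h)$ bits.

**Theorem 3.** For $k\ge5$ and $1\le b\le k$, the channel $W_k$ satisfies
$$\frac{h^{1-1/(3b)}}{b+1}\le C_b\le 4b\,h^{1-1/(3b)} .$$

*Proof:* See Appendix E.

**Corollary 2.** Let $k\ge5$ and $0<\gamma\le1$. On $W_k$, reaching $C_b\ge\gamma C_\infty$ requires
$$b\ge\frac{k}{\log\big(8k(k+1)/\gamma\big)} .$$

*Proof:* We may assume $b\le k$. Theorem 3 gives $C_\infty\ge C_k\ge h/(2k+2)$ and $C_b\le4kh\,2^{-k/b}$. Combining the two proves the claim. ∎

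**Remark 2.** Only user 1 adapts in our coding schemes, while the converses allow both users to adapt. If the transmissions must have equal lengths, as in [13], the upper bounds still hold. The lower bounds lose at most a factor $b$ by padding, so the gaps remain unbounded.

## IV. Numerical Examples

### A. Binary XOR channel

For $Z=X_1\oplus X_2$, one use with independent uniform inputs gives $F=G=1$. By Lemma 1, $\mathcal C_b=[0,1]^2$ for all $b$. Thus the capacity region found in [13] for this channel is attained without feedback. All dependence on $b$ in our channels comes from the gates.

### B. Prescribed effects of feedback

Take $\mathcal D_b=\{0\}\times[0,1]$ for $b\le100$ and $\mathcal D_b=[0,1]^2$ for $b>100$, with $\varepsilon=0.001$. Theorem 1 gives a channel on which 100 transmissions carry at most $0.001$ secret bit per use. With 101 transmissions, the pair $(0.999,0.999)$ is achievable.

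Feedback can also affect only the trade-off between the users. Let $\mathcal D_b$ be the convex hull of $(0,0)$, $(1,0)$, $(1,2-1/b)$ and $(0,2)$. On the resulting channel, the largest secret rate and the largest open rate stay within $\varepsilon$ of $1$ and $2$ for all $b$. Further transmissions bring the users closer to attaining both at once.

### C. The deterministic channel

As $k\to\infty$, Theorem 3 gives the following orders.

| Transmissions $b$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Order of $C_b$ | $h^{2/3}$ | $h^{5/6}$ | $h^{8/9}$ | $h^{11/12}$ |

With $\frac13\log h$ transmissions the rate is $\Omega(h/\log h)$.

These constructions use large alphabets. They do not determine $\mathcal C_b$ for a given small channel, such as the binary multiplying channel of [13].

## Appendix A: Proof of Lemma 1

For a sequence of codes, (1) and Fano's inequality give
$$H(M_1)\le H(M_1|Z^n)+o(n)\le I(M_1;B|Z^n)+o(n)\le nF+o(n).$$
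Similarly, $H(M_2)\le I(M_2;Z^n|A)+o(n)\le nG+o(n)$. This proves the converse.

For achievability we use [14, Theorem 1] without prefixing. Consider a finite memoryless two-way wiretap channel with independent inputs $A,B$ and outputs $Y_1,Y_2,Z$. That theorem states that non-adaptive codes achieve, with vanishing total leakage, all pairs satisfying
$$\begin{aligned}
R_2&\le I(B;Y_1|A),\\
R_1&\le I(A;Y_2|B)-I(A;Z),\\
R_1&\le I(A;Y_2|B)+I(B;Y_1|A)-I(A,B;Z).
\end{aligned}$$
It requires that both bounds on $R_1$, and also $I(B;Y_1|A)-I(B;Z)$, be positive.

View a fixed protocol as one use of a channel with inputs $A,B$ and common output $Z^n$. Since $A$ and $B$ are independent, all three quantities just named equal $I(A;B|Z^n)=nF$. Many uses of this channel can be run side by side, by joining the $r$-th transmissions of all copies into one. This still takes $b$ transmissions. So $(F,G)$ is achievable when $F>0$. When $F=0$, ordinary channel coding achieves $(0,G)$. ∎

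## Appendix B: Proof of Lemma 2

Put $e=h/g$, and let $c$ be the constant value of $N_g(U+V)$. Consider the bipartite graph
$$\Gamma=\{(u,v):N_g(u+v)=c\}.$$
We use the following property:

$(\ast)$ Any $e$ distinct elements $u$ have at most $e!$ common neighbors $v$ in $\Gamma$.

For $c=1$ and $e\ge2$, this is the norm-graph theorem of [20]. Any other nonzero norm value reduces to $c=1$ by scaling $u$ and $v$, since the norm is multiplicative. If $c=0$ or $e=1$, each $u$ has only one neighbor.

*1) A weighted edge count.* Let $p_1,p_2$ be the laws of $U,V$, and fix $0<\tau\le1$. Call $u$ *light* if $p_1(u)\le\tau$, and $v$ *light* if $p_2(v)\le\tau$. Let $f(v)$ be the $p_1$-mass of the light neighbors of $v$.

Draw $e$ independent samples from $p_1$. With probability at least $(f(v)-e\tau)_+^e$, they are distinct light neighbors of $v$. By $(\ast)$, the light common neighbors of any $e$ distinct elements have $p_2$-mass at most $e!\,\tau$. Hence
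$$\sum_{v\text{ light}}p_2(v)\,(f(v)-e\tau)_+^e\le e!\,\tau\le e^e\tau .$$
Jensen's inequality and $d\ge e$ now give
$$\sum_{v\text{ light}}p_2(v)f(v)\le e\tau+e\tau^{1/e}\le2d\,\tau^{1/d}. \tag{6}$$

*2) Conversion to information.* Define
$$\xi(u,v)=-\log\max\{p_1(u),p_2(v)\},\qquad \Psi=\mathbf 1_\Gamma\,2^{\xi/(2d)} .$$
Under the product law $p_1\times p_2$, inequality (6) with $\tau=y^{-2d}$ says that $\Pr\{\Psi\ge y\}\le2d/y^2$ for $y\ge1$. Therefore
$$\mathbb E_{p_1\times p_2}\Psi\le\sqrt{2d}+\int_{\sqrt{2d}}^\infty\frac{2d}{y^2}\,dy=\sqrt{8d}.$$
The joint law $p$ of $(U,V)$ is supported on $\Gamma$. By Jensen's inequality,
$$\frac{\mathbb E_p\xi}{2d}-I(U;V)=\mathbb E_p\log\frac{\Psi(U,V)\,p_1(U)p_2(V)}{p(U,V)}\le\log\sqrt{8d}. \tag{7}$$

*3) The variable $Q$.* Let $Q=(1,U)$ if $p_1(U)\ge p_2(V)$, and $Q=(2,V)$ otherwise. Compare the law of $Q$ with the distribution that gives mass $p_1(u)/2$ to $(1,u)$ and mass $p_2(v)/2$ to $(2,v)$. Entropy is at most cross-entropy, so (7) gives
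$$H(Q)\le1+\mathbb E_p\xi\le1+2d\,I(U;V)+d\log(8d). \tag{8}$$

Let $\sigma$ be the first coordinate of $Q$. Because $U$ is a function of $A$ and $V$ is a function of $B$, the chain rule for each value of $\sigma$ gives
$$I(A;B|\sigma)\ge I(U;V|\sigma)+I(A;B|Q).$$
Conditioning on the binary variable $\sigma$ changes a mutual information by at most one bit. Thus
$$I(U;V)\le I(A;B)-I(A;B|Q)+2 .$$
This implies (2). Substituting it into (8), and using $1+4d+3d\le8d$, gives (3). ∎

## Appendix C: Proof of Theorem 2

We append variables one at a time to a record $T$ and follow $J=I(A;B|T)$. Initially $J=0$. Three elementary facts are used.

- **(F1)** Appending a function of $(A,T)$ or a function of $(B,T)$ does not increase $J$. Which of the two it is may depend on $T$.
- **(F2)** Appending a variable that is independent of $(A,B)$ given $T$ leaves $J$ unchanged.
- **(F3)** Appending any variable $X$ increases $J$ by at most $H(X|T)$.

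### A. Any number of transmissions

Append the outputs in time order. Fact (F1) covers $a$, $c$ and $w$, and (F2) covers the coins. The pass bit and the payload take at most $\ell_a+1$ bits and occur only in active uses. So (F3) gives the first bound in (4).

For the second bound, write $nG=\sum_i I(B;Z_i|A,Z^{i-1})$. Given $(A,Z^{i-1})$, the mode $a$ and the claim are fixed, and the coins are independent of $B$. Given the coins as well, the rest of $Z_i$ has average entropy at most $\pi_a(\ell_a+1)+o_a$.

### B. Exactly $b$ transmissions

We now also append *genie symbols*, which are functions of $(A,B,T)$. Each genie symbol is charged its conditional entropy given the record just before it. Let $\Sigma$ be the total charge, and $\mathbf Q$ the list of all genie symbols.

The record before a genie symbol will be a function of $Z^n$ and the earlier genie symbols. Hence $H(\mathbf Q|Z^n)\le\Sigma$. The final record will be equivalent to $(Z^n,\mathbf Q)$, so
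$$nF\le I(A;B|Z^n,\mathbf Q)+H(\mathbf Q|Z^n)\le J_{\rm final}+\Sigma. \tag{9}$$

Suppose that $T$ contains all outputs of transmissions $1,\dots,r-1$. Then *every* input of transmission $r$ is a function of $(A,T)$ or of $(B,T)$. We may therefore append the outputs of that transmission in the order below. A step appends a blank at uses to which it does not apply. The expected number of active uses in the transmission is at most $\bar\pi n_r$.

*Step 1.* Append all modes and claims, then all coins, then all revealed words $w$. By (F1) and (F2), $J$ does not increase.

*Step 2.* Append the pass bits of all active uses. By (F3), $J$ grows by at most $\bar\pi n_r$. Call its new value $J^{(r)}$.

The remaining steps concern the active uses that pass. The record now identifies these uses.

*Step 3.* Take the uses with $g_a\ge t_r$, one after another. For such a use, condition on the current value of $T$. The inputs $U,V$ are then functions of $A,B$ respectively, and $N_{g_a}(U+V)$ equals the known claim. Apply Lemma 2 to this conditional law with $d_r=h/t_r$, and append the resulting $Q$ as a genie symbol.

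One of $U,V$ is now in the record, so (F1) covers the payload of this use. Append it.

By (2), this step raises $J$ by at most $2\bar\pi n_r$. To bound its charge, average (3) over the record and sum over the uses. The payloads do not increase $J$, and $J\ge0$, so the bracketed differences sum to at most $J^{(r)}$. The charge is therefore at most
$$2d_rJ^{(r)}+\bar\pi n_r\,d_r(8+\log h). \tag{10}$$

*Step 4.* For each use of a full mode with $g_a<t_r$, append $U$ as a genie symbol and then append the payload. By (F1), $J$ does not increase. The charge is at most $h$ for each such use.

*Step 5.* Append the remaining payloads. Each has at most $\mu_r$ bits, so $J$ grows by at most $\bar\pi n_r\mu_r$.

### C. Rate analysis

Transmission $r$ raises $J$ by at most $\bar\pi n_r(\mu_r+3)$. Since $\mu_r$ is nondecreasing,
$$J_{\rm final}\le\bar\pi n(\mu_b+3),\qquad J^{(r)}\le\bar\pi n(\mu_{r-1}+3).$$
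The second bound contains $\mu_{r-1}$ rather than $\mu_r$ because Step 5 comes after Step 3. This is where the limit on the number of transmissions enters.

Thus (10) is at most $\bar\pi n\,(h/t_r)(2\mu_{r-1}+14+\log h)$. The charges of Step 4, over all transmissions, total at most
$$n\sum_{a\text{ full},\ g_a<t_b}\nu_a\pi_ah .$$
Substituting these bounds into (9) proves (5).

Public messages between or after transmissions are covered by (F1), which proves the claim on $F$ in Remark 1. The converse in Appendix A applies equally with a secret key in place of $M_1$. ∎

## Appendix D: Proof of Theorem 1

### A. Necessity of the conditions

Running independent protocols side by side adds their lengths and their values of $nF$ and $nG$. By Lemma 1, each $\mathcal C_b$ is therefore convex. It is closed, closed under decreasing coordinates, and contained in $\mathcal C_{b+1}$.

Let $\rho=\max_{x_1}\max_{p(x_2)}I(X_2;Z|X_1=x_1)$. Every protocol has
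$$nG\le\sum_i I(X_{2i};Z_i|X_{1i})\le n\rho,$$
and $(0,\rho)\in\mathcal C_1$. This gives condition 2.

Finally, $nF=nG-I(B;Z^n)\le nG$. This gives condition 3 and boundedness, and completes part (a).

### B. Channel construction

Let $(\mathcal D_b)$ be admissible, with largest open rate $\rho$. Then all $\mathcal D_b$ lie in $[0,\rho]^2$, and $(0,\rho)\in\mathcal D_1$. Since the sets are nested and bounded, there is an $L$ such that every point of $\bigcup_b\mathcal D_b$ is within $\varepsilon/3$ of $\mathcal D_L$.

By condition 3, every point of $\mathcal D_j$ is coordinatewise at most some $(\alpha,\beta)\in\mathcal D_j$ with $\alpha\le\beta$. For each $j\le L$, choose a finite set $\mathcal P_j$ of such points, so that every point of $\mathcal D_j$ is coordinatewise at most a member of $\mathcal P_j$ plus $(\varepsilon/3,\varepsilon/3)$.

Let $k\ge2$ be a large integer with $k^3\ge\rho$. Put
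$$h=k^{4L+4},\qquad m_0=0,\qquad m_j=k^{4j}\ \ (1\le j\le L),\qquad \kappa=\lfloor\rho\rfloor+1 .$$
The channel has the following modes.

| Mode | Gate | Payload map | Activity | Open rate |
|---|---|---|---|---|
| ladder mode $j$, for $1\le j<L$ | $m_{j-1}$ | $N_{m_j}$ | $k^3/h$ | $0$ |
| full mode $(j,\alpha,\beta)$, for $1\le j\le L$ and $(\alpha,\beta)\in\mathcal P_j$ | $m_{j-1}$ | $N_h$ | $\alpha/h$ | $\beta-\alpha$ |

All limits below are taken as $k\to\infty$, with $L$ and the sets $\mathcal P_j$ fixed.

### C. Encoding and achievable rates

Fix $b\le L$ and $(\alpha,\beta)\in\mathcal P_b$. Let $A=U$ be uniform on $\mathbb F$. Let $B$ consist of a uniform $V\in\mathbb F$ and an independent uniform word $w$ for each use. The users send $U$ and $V$ in every use. Write $S=U+V$.

- Transmission $j<b$ consists of $h/k^2$ uses of ladder mode $j$.
- Transmission $b$ consists of $h/k$ uses of the full mode $(b,\alpha,\beta)$.
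- In transmission $j\ge2$, the claim is $N_{m_{j-1}}(S)$ if this value was output in transmission $j-1$. In all other cases the claim is $0$.

The length is $n=(h/k)(1+(b-1)/k)$. Let $\mathcal E$ be the event that each transmission contains an active use. On $\mathcal E$, induction shows that every active use passes, so $S$ is output in the last transmission. Moreover,
$$\Pr(\mathcal E)\ge\big(1-\exp(-k)\big)^{b-1}\big(1-\exp(-\alpha/k)\big).$$

The output $Z^n$ is a function of $S$, the coins and the words $w$. It is therefore independent of $U$. On $\mathcal E$, the pair $(V,Z^n)$ determines $U$. Since $Z^n$ shows whether $\mathcal E$ occurred,
$$nF\ge h\Pr(\mathcal E).$$

Next, $B$ is a uniform bit string independent of $A$. The pair $(A,Z^n)$ determines $V$ on $\mathcal E$, and it determines every revealed word $w$. Hence
$$nG\ge h\Pr(\mathcal E)+(h/k)(\beta-\alpha).$$

It follows that $F\ge\alpha-o(1)$ and $G\ge\beta-o(1)$. By Lemma 1, for large $k$ and all $b\le L$, every point of $\mathcal D_b$ is within $2\varepsilon/3$ of $\mathcal C_b$. For $b>L$, every point of $\mathcal D_b$ is within $\varepsilon$ of $\mathcal C_L\subseteq\mathcal C_b$.

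### D. Converse

Let $b\le L$. Apply Theorem 2 with $t_r=m_r$ and $\bar\pi=k^3/h$. The modes with gate below $m_r$ are those with index $j\le r$. So $\mu_r\le m_r$, and
$$\Delta\le k^3\Big[\frac{m_L+3}{h}+\sum_{r=1}^{L}\frac{2m_{r-1}+14+\log h}{m_r}\Big]\le\frac{4+L(16+\log h)}{k}.$$
Since $\log h=(4L+4)\log k$, we have $\Delta\to0$.

Assign to each mode $a$ a point $\mathbf p_a$:

- $(0,0)$ for a ladder mode;
- $(\alpha,\beta)$ for a full mode $(j,\alpha,\beta)$ with $j\le b$;
- $(0,\beta)$ for a full mode $(j,\alpha,\beta)$ with $j>b$.

Each $\mathbf p_a$ lies in $\mathcal D_b$. In the last case this follows from $\beta\le\rho$ and condition 2.

The quantity $\pi_a(\ell_a+1)$ is $o(1)$ for a ladder mode and $\alpha+o(1)$ for a full mode. Hence (5) and the second bound in (4) give, coordinatewise,
$$(F,G)\le\sum_a\nu_a\mathbf p_a+o(1). \tag{11}$$
The error term is uniform over all protocols. By convexity, the sum lies in $\mathcal D_b$.

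For $b>L$, use the assignment for $b=L$. Then (11) follows from (4) alone, uniformly in $b$, and the sum lies in $\mathcal D_L\subseteq\mathcal D_b$.

By Lemma 1, for large $k$ and all $b$, every point of $\mathcal C_b$ is within $\varepsilon$ of $\mathcal D_b$. ∎

## Appendix E: Proof of Theorem 3

Put
$$\Lambda=h\,2^{-k/b}=h^{1-1/(3b)},\qquad s_r=D^2\,2^{\lfloor rk/b\rfloor}\quad(0\le r\le b).$$
Then $s_0=D^2$, $s_b=h$, $s_{b-1}\le\Lambda$ and $\Lambda\ge D^2$. Because $b\le k$,
$$\max\{2,\ 2^{k/b-1}\}\le s_r/s_{r-1}\le2^{k/b+1}. \tag{12}$$

### A. Encoding and achievable rate

Let $A=U$ and $B=V$ be independent and uniform on $\mathbb F$, and send them in every use. Write $S=U+V$.

Transmission 1 uses gate $0$ to read all blocks of $N_{s_1}(S)$, which takes $s_1/s_0$ uses. Transmission $r\ge2$ uses gate $s_{r-1}$, with the known claim $N_{s_{r-1}}(S)$, to read $N_{s_r}(S)$. This takes $s_r/(2s_{r-1})$ uses.

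By (12), the total length is $n\le(b+1)2^{k/b}$. The output $Z^n$ is equivalent to $N_h(S)=S$, so $nF=nG=h$. Lemma 1 gives $C_b\ge\Lambda/(b+1)$.

### B. Converse

Apply Theorem 2 with $\bar\pi=1$ and $t_r=s_{r-1}$. A mode with gate below $s_{r-1}$ has payload length at most $s_{r-1}$, so $\mu_r\le s_{r-1}$. Full modes have gate $h/2\ge t_b$, so the sum in (5) is empty. Therefore
$$F\le s_{b-1}+3+\sum_{r=2}^b\frac{2h\,s_{r-2}}{s_{r-1}}+(14+3k)\sum_{r=1}^b\frac h{s_{r-1}} .$$
The first two terms are at most $\Lambda$ each. By (12), each term of the first sum is at most $4\Lambda$, and the second sum is at most $2D$. For $k\ge5$ we have $14+3k\le D$, so the last product is at most $2D^2\le2\Lambda$.

Altogether $F\le4b\Lambda$, and Lemma 1 completes the proof. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

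[3] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*, Springer, 2006.

[5] J. Liu, P. Cuff and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[6] M. Bafna, B. Ghazi, N. Golowich and M. Sudan, "Communication-rounds tradeoffs for common randomness and secret key generation," in *Proc. SODA*, 2019.

[7] N. Golowich and M. Sudan, "Round complexity of common randomness generation: The amortized setting," in *Proc. SODA*, 2020.

[8] C. E. Shannon, "Two-way communication channels," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

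[9] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] A. El Gamal, O. O. Koyluoglu, M. Youssef and H. El Gamal, "The two-way wiretap channel: Achievable regions and experimental results," arXiv:1006.0778.

[11] A. J. Pierrot and M. R. Bloch, "Strongly secure communications over the two-way wiretap channel," arXiv:1010.0177.

[12] X. He and A. Yener, "The role of feedback in two-way secure communications," arXiv:0911.4432.

[13] C. Qi, Y. Chen, A. J. Han Vinck and X. Tang, "Effects of feedback on the one-sided secrecy of two-way wiretap through multiple transmissions," arXiv:1707.05932.

[14] M. Hayashi and Y. Chen, "Adaptive coding for two-way wiretap channels with one-sided strong secrecy," arXiv:2609.13832.

[15] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

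[16] A. Gohari and G. Kramer, "Dependence balance and capacity bounds for multiterminal communication and wiretap channels," arXiv:2009.14814.

[17] R. Renner and S. Wolf, "New bounds in secret-key agreement: The gap between formation and secrecy extraction," in *Proc. EUROCRYPT*, 2003.

[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[19] T. Kővári, V. T. Sós and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[20] J. Kollár, L. Rónyai and T. Szabó, "Norm-graphs and bipartite Turán numbers," *Combinatorica*, vol. 16, 1996.
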